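\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Ev}{\mathcal E}

\begin{document}

\title{On the Gap between Tikhonov Regularization\\ and the Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65R30, 62G08, 62C20, 62J07}
\keywords{Tikhonov regularization algorithm, linear inverse problem, Besov ball, second order minimaxity, Fisher information}

\begin{abstract}
We consider a linear inverse problem with Gaussian noise whose solution lies in a ball of the Besov space $B^r_{2\infty}$. Ermakov proved that Tikhonov regularization attains the leading term of the minimax risk. We find the second term for mildly ill-posed problems. Nonlinear estimators gain a fraction of the risk of exact order $k^{-2/3}$, where $k$ is the effective dimension, and the constant is given by a variational problem for nonnegative random paths. A nonasymptotic bound with the same exponent holds whenever the noise levels are almost increasing. The minimax linear estimator is found for an arbitrary spectrum.
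\end{abstract}

\maketitle

\section{\bf Introduction}

The Tikhonov regularization algorithm (TRA) \cite{tik} has two minimax properties on balls of $B^r_{2\infty}$, the maxisets of linear estimators \cite{rio}. Ermakov \cite{er1,er2} showed, under monotonicity assumptions on the spectrum, that TRA with a suitable penalty is the best linear estimator, and that the ratio of its maximal risk to the minimax risk tends to one. We determine how much TRA loses against nonlinear estimators.

The papers \cite{er1,er2} give no rate for this loss, and we know of no later result that does. General comparisons of linear and nonlinear risks give the factor $1.25$ for quadratically convex orthosymmetric sets \cite{dlm} and a logarithmic factor for intersections of ellipsoids \cite{jn}. For a single ellipsoid, Allard \cite{al} bounded the remainder in Pinsker's theorem \cite{pin}. In the Sobolev case his bound has relative order $(k^{-1}\log k)^{1/2}$, where $k$ is the effective dimension.

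Our main result, Theorem \ref{t3}, is the sharp asymptotics of the loss of TRA in mildly ill-posed problems. Its relative order is $k^{-2/3}$ and its constant is positive, so no linear estimator is second order minimax. Theorems \ref{t1} and \ref{t2} remove assumptions from the two theorems of \cite{er1} and make the second of them nonasymptotic.

Reducing a second order minimax problem to the minimization of Fisher information through Brown's identity \cite{br} is the method of Levit \cite{lev} and Bickel \cite{bi}. Here the minimization is over random paths that stay above a wall and pay for the area below them. The cube root scaling of such paths is known from \cite{fs,isv}, and we use the Ferrari--Spohn diffusion to bound our constant. An Airy-type second order term has been found in a different minimax problem, for randomized experiments, in \cite{sdt}.

Below $c$ and $C$ are positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm.

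\section{\bf Main Results}

Let $A$ be a known self-adjoint operator with an orthonormal eigenbasis and eigenvalues $a_j\ne0$. In this basis the noisy observation of $Ax$ is
$$
y_j=a_jx_j+\epsilon\sigma_j\xi_j,\qquad j\ge1,
$$
where $\sigma_j>0$ and the $\xi_j$ are independent standard Gaussian variables. For given $r,P_0>0$ the solution belongs to
$$
\B=\Big\{x:\ \sum_{j\ge l}x_j^2\le T_l\ \text{ for all } l\ge1\Big\},\qquad T_l=P_0l^{-2r}.
$$
Let $R_\epsilon=\inf_{\hat x}\sup_{x\in\B}E_x\|\hat x-x\|^2$, with the infimum over all estimators. Let $R^L_\epsilon$ be the same infimum over linear estimators $\hat x_j=\sum_lc_{jl}y_l$. Put
$$
b_j=\sigma_j^2a_j^{-2},\qquad s_j^2=\epsilon^2b_j,\qquad z_j=y_j/a_j,\qquad d_j=T_j-T_{j+1}.
$$

Let $V$ be the largest sequence such that $V_j\le T_j$ for all $j$ and $\tau_j=(V_j-V_{j+1})/b_j$ is nonincreasing. In other words, $V$ is the greatest convex minorant of $T$ in the variable $\sum_{i<j}b_i$. It does not depend on $\epsilon$. Define
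$$
v_j=V_j-V_{j+1},\qquad \lambda_j=\frac{v_j}{v_j+s_j^2},\qquad \rho_j=\frac{v_js_j^2}{v_j+s_j^2}.
$$
We shall see that $v_j>0$. By TRA we mean the estimator $\hat x_j=\lambda_jz_j$, which minimizes each term of $\sum_j\{\sigma_j^{-2}(y_j-a_jx_j)^2+\epsilon^2x_j^2/v_j\}$.

\begin{thm}\label{t1}
For all $a_j\neq0$, $\sigma_j>0$ and $\epsilon>0$, TRA is minimax among linear estimators, and $R^L_\epsilon=\sum_j\rho_j$.
\end{thm}

Assumption A of \cite{er1} says that $d_j/b_j$ decreases. In that case $v_j=d_j$ and we recover the estimator of \cite{er1}.

For the comparison with all estimators we use the following assumption.

\smallskip
\noindent{\bf C1.} There is $Q\ge1$ such that $b_j\le Qb_l$ whenever $j\le l$.

\begin{thm}\label{t2}
Assume C1. There is $C=C(r,Q)$ such that, for all $\epsilon>0$,
\begin{equation}\label{univ}
0\le 1-\frac{R_\epsilon}{R^L_\epsilon}\le C\Big(\frac{R^L_\epsilon}{P_0}\Big)^{1/(3r)}.
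\end{equation}
In particular, TRA is asymptotically minimax as $\epsilon\to0$.
\end{thm}

Assumptions B1 and B2 of \cite{er1} imply C1, and B3 is not needed. The eigenvalues may decrease arbitrarily fast.

The second term of the risk will be found for mildly ill-posed problems.

\smallskip
\noindent{\bf C2.} There is $\gamma\ge0$ such that $j(b_{j+1}/b_j-1)\to2\gamma$ as $j\to\infty$.
\smallskip

To define the constant, let $Y$ be a random vector in $\R^m$ with density $f$ with respect to the standard Gaussian measure. Its relative entropy and Fisher information are
$$
D(Y)=E\log f(Y),\qquad I_j(Y)=E(\partial_j\log f(Y))^2,\qquad I(Y)=\sum_jI_j(Y).
$$
For a random vector $X$ and $u\in(0,1)^m$, let $X[u]$ have coordinates $u_jX_j+(1-u_j^2)^{1/2}\xi_j$, where $\xi$ is standard Gaussian and independent of $X$. A scalar $u$ stands for $(u,\dots,u)$.

A \emph{path of length $m$} is a random vector $Z=(Z_0,\dots,Z_m)$ with nonnegative coordinates. Its vector of increments $S$ and its mean area are
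$$
S_i=Z_{i-1}-Z_i\quad(1\le i\le m),\qquad \A(Z)=\frac12\sum_{i=1}^mE(Z_{i-1}+Z_i).
$$
For $0<\lambda<1$ and $\nu>0$ put
\begin{equation}\label{kappa}
\Gamma_m(\lambda,\nu)=\inf_Z\big\{\nu\A(Z)+I(S[\lambda])\big\},\qquad
\kappa(\lambda)=\sup_{m\ge1,\ \nu>0}\frac{\Gamma_m(\lambda,\nu)}{m\nu^{2/3}},
\end{equation}
where the infimum is over paths of length $m$. The function $\kappa$ does not depend on the inverse problem.

\begin{thm}\label{t3}
Assume C2. Let $k_\epsilon=\min\{j:\epsilon^2b_j\ge d_j\}$, $p=2r+2\gamma+1$ and $q=(2r+2/3)/p$. Then, as $\epsilon\to0$,
\begin{equation}\label{main}
R_\epsilon=R^L_\epsilon-(K+o(1))\,P_0\,k_\epsilon^{-2r-2/3},
\end{equation}
where
\begin{equation}\label{K}
K=2r\Big(\frac{16}{p}\Big)^{1/3}\int_0^1\lambda^{q-2/3}(1-\lambda)^{1-q}\kappa(\lambda)\,d\lambda .
\end{equation}
The function $\kappa$ is nondecreasing and
\begin{equation}\label{kb}
\frac{\lambda^2}{(8\pi)^{2/3}}\le\kappa(\lambda)\le\omega_*\Big(\frac{\lambda^2}{1-\lambda^2}\Big)^{1/3},
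\end{equation}
where $-\omega_*=-2.338\ldots$ is the first zero of the Airy function. In particular, $0<K<\infty$.
\end{thm}

We do not have a closed form for $\kappa$. The estimators attaining \eqref{main} come from the minimax theorem and are not explicit.

\begin{ex}
Let $|a_j|=j^{-\gamma}$, $\sigma_j=1$ and $N=(2rP_0\epsilon^{-2})^{1/p}$. Then $k_\epsilon\sim N$ and $v_j=2rP_0j^{-2r-1}(1+O(1/j))$. Comparison with an integral gives
$$
\sum_j\rho_j=2rP_0N^{-2r}\Big(\int_0^\infty\frac{t^{2\gamma}\,dt}{1+t^p}+O(N^{-1})\Big).
$$
Therefore
$$
R_\epsilon=P_0N^{-2r}\Big(\frac{2\pi r/p}{\sin(2\pi r/p)}-KN^{-2/3}+o(N^{-2/3})\Big),
$$
while $R^L_\epsilon$ has no term of relative order $N^{-2/3}$. Thus the exponent $1/(3r)$ in \eqref{univ} cannot be increased. The leading constant here is the one implied by Theorem 2.2 of \cite{er1}; it differs from the one printed in Example 2.1 there.
\end{ex}

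\begin{ex}
Asymptotic minimaxity can fail if C1 is dropped. Let $n_1\ge2$ and $n_{i+1}/n_i\to\infty$. Put $b_j=1$ outside $\{n_i\}$ and $b_{n_i}=i\sum_{j<n_{i+1},\,j\ne n_i}b_j$. For $\epsilon^2=T_{n_i}/b_{n_i}$, the coordinate $n_i$ alone gives $R_\epsilon^L\ge T_{n_i}/2$. Now estimate this coordinate by the minimax rule for a bounded normal mean, the other coordinates $j<n_{i+1}$ by $z_j$, and the rest by zero. This gives $R_\epsilon\le(\varrho+o(1))T_{n_i}$, where $\varrho\approx0.45$ is the minimax risk for $N(\theta,1)$ with $|\theta|\le1$ \cite{cs}.
\end{ex}

\section{\bf Proof of Theorem \ref{t1}}

For each $l$, a small positive multiple of the sequence $j\mapsto\sum_{j\le i\le l}b_i$ is a convex minorant of $T$. Hence $V_l>0$. Since $V_l\to0$ and $\tau$ is nonincreasing, all $v_j$ are positive. Moreover,
\begin{equation}\label{contact}
V_l=T_l\quad\text{if } l=1 \text{ or } \tau_l<\tau_{l-1},
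\end{equation}
because otherwise $V_l$ could be slightly increased.

For the lower bound take $x_j=\pm\sqrt{v_j}$ with independent symmetric signs. Then $x\in\B$, and the pairs $(x_j,z_j)$ are independent and centered. So the mean square error of any linear estimator of $x_j$ is at least $\min_t\{t^2s_j^2+(1-t)^2v_j\}=\rho_j$.

For the upper bound we sum by parts, as in \cite{er1}. Put
$$
w_j=(1-\lambda_j)^2=\Big(\frac{\epsilon^2}{\tau_j+\epsilon^2}\Big)^2,\qquad \Delta_j=w_j-w_{j-1},\qquad H_l=\sum_{j\ge l}(v_j-x_j^2),
$$
with $w_0=0$. Then $\Delta_j\ge0$, and the risk of TRA is
\begin{equation}\label{risk}
\sum_j(\lambda_j^2s_j^2+w_jx_j^2)=\sum_j\rho_j-\sum_jw_j(v_j-x_j^2)=\sum_j\rho_j-\sum_l\Delta_lH_l .
\end{equation}
If $\Delta_l>0$, then $V_l=T_l$ by \eqref{contact}. Hence $\Delta_lH_l\ge0$ on $\B$ for every $l$, and the theorem follows.

\section{\bf Proof of Theorem \ref{t2}}

Only the lower bound for $R_\epsilon$ needs a proof. Here and in the next section we use the following standard facts; see \cite{bgl,bar}.

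\begin{proposition}\label{p1}
Let $X$ be a random vector in $\R^m$ and let $Y=X[u]$.
\begin{itemize}
\item[(i)] $I(Y)=\sup_gE\{2(Y\cdot g(Y)-\operatorname{div}g(Y))-|g(Y)|^2\}$, where $g$ runs over smooth compactly supported vector fields.
\item[(ii)] $I(Y)$ does not increase if coordinates are deleted or some $u_j$ are decreased.
\item[(iii)] $\sum_j(u_j^{-2}-1)I_j(Y)\le2D(X)$.
\item[(iv)] $W_2^2(Y,\xi)\le2D(Y)\le I(Y)$, where $W_2$ is the quadratic Wasserstein distance.
\item[(v)] If $E|X|^2<\infty$ and $0<u<u'<1$ are scalars, then
$$
I(X[u])\le\frac{D(X[u'])-D(X[u])}{\log(u'/u)}\le I(X[u']).
$$
\end{itemize}
\end{proposition}

Item (i) is integration by parts and (ii) is Jensen's inequality. Item (iv) consists of the inequalities of Talagrand and Gross. Item (v) follows from (ii) and de Bruijn's identity $u\frac{d}{du}D(X[u])=I(X[u])$. For (iii), let $f$ be the relative density of $Y$. Given $Y$, the vector with coordinates $(X_j-u_jY_j)(1-u_j^2)^{-1/2}$ has mean with coordinates $(u_j^{-2}-1)^{1/2}\partial_j\log f(Y)$. The squared norm of this mean is at most twice the conditional relative entropy, whose expectation is $D(X)-D(Y)$.

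We first rewrite the Bayes risk. Let $\pi$ be a prior on a bounded subset of $\ell_2$. Put
$$
X_j=\frac{x_j}{\sqrt{v_j}},\qquad Y_j=\frac{z_j}{(v_j+s_j^2)^{1/2}},\qquad \beta_j=s_j^2(1-\lambda_j).
$$
Thus $Y=X[u]$ with $u_j=\sqrt{\lambda_j}$. Define $e_j$ by $\beta_je_j=E(E(x_j|y)-\lambda_jz_j)^2$. By \eqref{risk} and orthogonality, the Bayes risk of $\pi$ equals $R_\epsilon^L-\G(\pi)$, where
\begin{equation}\label{gap}
\G(\pi)=\sum_j(\Delta_jEH_j+\beta_je_j).
\end{equation}
Let $J$ be a finite interval of indices, and let $f_J$ be the relative density of $Y_J$. Differentiating $f_J$ gives $E(x_j|y_J)-\lambda_jz_j=\beta_j^{1/2}\partial_j\log f_J(Y_J)$ for $j\in J$. By Jensen's inequality,
\begin{equation}\label{loc}
e_j\ge I_j(Y_J),\qquad j\in J,
\end{equation}
with equality if $x_J$ is independent of the other coordinates. Put $H_l^J=\sum_{j\in J,\,j\ge l}(v_j-x_j^2)$. If $\pi$ is a product over a partition into finite intervals, then $H_l=\sum_JH_l^J$ and
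\begin{equation}\label{prod}
\G(\pi)=\sum_J\G_J,\qquad \G_J=\sum_{l\le\max J}\Delta_lEH_l^J+\sum_{j\in J}\beta_jI_j(Y_J).
\end{equation}

\begin{lemma}\label{l1}
Suppose $L^{-1}\le v_j/d_j\le L$ for all $j$. For every $i\ge0$ and every interval $J\subset[2^i,2^{i+1})$ there is a law of $x_J$ such that $H_l^J\ge0$ for all $l$ and
$$
\G_J\le C(r,L)\,2^{i/3}\max_{j\in J}\rho_j .
$$
\end{lemma}

\begin{proof}
Let $\bar v=\max_Jv_j$ and $\omega_j=v_j/\bar v$. Then $c_0\le\omega_j\le1$ on $J$, with $c_0=c_0(r,L)>0$. Take first $X_J$ standard Gaussian. Read from right to left, $H_l^J/\bar v$ is a walk started at zero, with independent centered steps $\omega_j(1-X_j^2)$. Continue it beyond $J$ with weights equal to one.

We apply the usual blocking argument for small deviations \cite{mog}. There are an integer $h_0$ and $c_1>0$, depending only on $c_0$, with the following property for all integers $h\ge h_0$. Started anywhere in $[2h,3h]$, such a walk stays in $[h,4h]$ for $h^2$ steps and ends in $[2h,3h]$ with probability at least $c_1$. This follows from the invariance principle and compactness, since after division by $h$ the starting point lies in $[2,3]$ and the total variance lies in $[2c_0^2,2]$.

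Take $h=h_0\lceil2^{i/3}\rceil$. While $|X_j|\le1/2$, the steps lie in $[3c_0/4,1]$. So, with probability at least $e^{-Ch}$, the walk increases until it enters $[2h,3h]$. After this time, $h$ stages of $h^2$ steps cover $J$. By the Markov property, the event
$$
\Ev=\{0\le H_l^J\le4h\bar v\ \text{ for all } l\}
$$
has probability at least $e^{-Ch}$.

Now condition $X_J$ on $\Ev$. Then $D(X_J)\le Ch$. Since $\beta_j=\rho_j(\lambda_j^{-1}-1)$, Proposition \ref{p1}(iii) gives
$$
\G_J\le4h\bar v\,w_{\max J}+Ch\max_J\rho_j .
$$
It remains to note that $w_j\bar v\le w_jv_j/c_0\le\rho_j/c_0$ on $J$.
\end{proof}

Next we compare $v$ with $d$. If $\sum b_j=\infty$, every maximal interval $[l,l']$ on which $\tau$ is constant is finite, because $\sum\tau_jb_j<\infty$. By \eqref{contact}, $V_l=T_l$ and $V_{l'+1}=T_{l'+1}$. Hence
\begin{equation}\label{pool}
v_l\ge d_l,\qquad v_{l'}\le d_{l'} .
\end{equation}
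Under C1 we have $v_l/Q\le v_j\le Qv_{l'}$ on $[l,l']$. As $d$ decreases, $d_j/Q\le v_j\le Qd_j$ for all $j$.

Apply Lemma \ref{l1} to all dyadic intervals. The product prior is supported on $\B$, so
\begin{equation}\label{dy}
R_\epsilon^L-R_\epsilon\le C\sum_{i\ge0}2^{i/3}\max_{2^i\le j<2^{i+1}}\rho_j .
\end{equation}
Let $\rho_j$ be largest at $j_*$, and define $N$ by $\rho_{j_*}=P_0N^{-2r-1}$. Since $\rho_j\le v_j\le CP_0j^{-2r-1}$, the right side of \eqref{dy} is at most $CP_0N^{-2r-2/3}$. The same inequality gives $j_*\le C_1N$ for some $C_1=C_1(r,Q)\ge1$. For $l\ge C_1N$ we have $s_l^2\ge\rho_{j_*}/Q$ by C1, and thus
$$
\rho_l\ge\tfrac12\min(v_l,s_l^2)\ge cP_0l^{-2r-1}.
$$
Summing over these $l$ gives $R^L_\epsilon\ge cP_0N^{-2r}$, which proves \eqref{univ}. Finally, $R_\epsilon^L\to0$ by dominated convergence.

\section{\bf Proof of Theorem \ref{t3}}

We group the coordinates into blocks whose length has order $k_\epsilon^{2/3}$. The normalized values of $H_l$ at the ends of the blocks form a path, and \eqref{gap} reduces locally to the functional in \eqref{kappa}.

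\subsection{Preliminaries}

Monotonicity of $\kappa$ follows from Proposition \ref{p1}(ii). For the lower bound in \eqref{kb}, take $m=1$, $d=\lambda^2/\sqrt{2\pi}$ and $\nu=4\lambda d$. For a path of finite mean area put $e=\lambda E|S|$. Then $\nu\A(Z)\ge2de$. By Proposition \ref{p1}(iv),
$$
I(S[\lambda])^{1/2}\ge E|\xi|-E|S[\lambda]|\ge\sqrt{2/\pi}\,\big(1-\sqrt{1-\lambda^2}\big)-e\ge d-e .
$$
Since $2de+(d-e)_+^2\ge d^2$, we get $\kappa(\lambda)\ge d^2\nu^{-2/3}=\lambda^2(8\pi)^{-2/3}$.

For the upper bound put $L=\lambda^2/(1-\lambda^2)$. Let $\psi(z)$ be the multiple of $\operatorname{Ai}((\nu/L)^{1/3}z-\omega_*)$ with unit norm in $L_2(0,\infty)$. Then $\psi(0)=0$ and $-L\psi''+\nu z\psi=\omega_*L^{1/3}\nu^{2/3}\psi$. Sample at times $0,\dots,m$ the stationary diffusion $dZ=(\psi'/\psi)(Z)\,dt+dW$ on $(0,\infty)$, whose invariant density is $\psi^2$ \cite{fs,isv}. The entropy of a Brownian motion with adapted drift, relative to Wiener measure, is at most half the expected integral of the squared drift \cite{leh}. Hence $D(S)\le\frac m2\int(\psi')^2$, and Proposition \ref{p1}(iii) gives
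$$
\Gamma_m(\lambda,\nu)\le m\int_0^\infty\big(\nu z\psi^2+L(\psi')^2\big)\,dz=m\,\omega_*L^{1/3}\nu^{2/3}.
$$
This proves \eqref{kb}.

We now draw the consequences of C2. Write $k=k_\epsilon$. The sequence $j^{1/6}b_j$ eventually increases, so $\sum b_j=\infty$. The sequence $d_j/b_j$ eventually decreases strictly to zero. By \eqref{pool}, a maximal interval of constancy of $\tau$ satisfies $d_l/b_l\le d_{l'}/b_{l'}$. So all but finitely many of these intervals are single points. Therefore
$$
V_j=T_j,\qquad v_j=d_j\qquad\text{for all large } j,
$$
and Lemma \ref{l1} applies. Also $k\to\infty$, $s_k^2\sim d_k\sim2rP_0k^{-2r-1}$, and
\begin{equation}\label{tails}
\rho_j\le Cd_k(k/j)^{1/6}\quad(j\le k),\qquad \rho_j\le Cd_k(k/j)^{2r+1}\quad(j\ge k).
\end{equation}
In particular, $R_\epsilon^L\le Ckd_k$.

Put $\Lambda(t)=(1+t^p)^{-1}$ and $w(t)=(1-\Lambda(t))^2$. Define
$$
\alpha(t)=\sqrt2\,t^{-2r-1}w'(t),\qquad \beta(t)=2t^{2\gamma}(1-\Lambda(t)),\qquad F=\alpha^{2/3}\beta^{1/3}.
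$$
By C2, the ratio of consecutive terms of $s_j^2/v_j$ is $1+(p+o(1))/j$. Hence, uniformly for $t=j/k$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{scal}
\lambda_j\sim\Lambda(t),\quad v_j\sim d_kt^{-2r-1},\quad \sqrt2\,v_j\Delta_j\sim\frac{d_k\alpha(t)}{k},\quad 2\beta_j\sim d_k\beta(t).
\end{equation}
From $w'=2p\Lambda(1-\Lambda)^2/t$ we obtain $F=(4p)^{2/3}t^{-2r-5/3}\Lambda^{1/3}(1-\Lambda)^2$. The substitution $\lambda=\Lambda(t)$ now shows that \eqref{main} is equivalent to
\begin{equation}\label{goal}
\lim_{\epsilon\to0}\frac{R_\epsilon^L-R_\epsilon}{d_kk^{1/3}}=\int_0^\infty F(t)\,\kappa(\Lambda(t))\,dt .
\end{equation}

For given $t$ and $\nu$ we shall use the block length
\begin{equation}\label{n}
n=\big\lfloor(\nu k\beta(t)/\alpha(t))^{2/3}\big\rfloor .
\end{equation}
It satisfies
\begin{equation}\label{n2}
n^{3/2}\alpha(t)/k\sim\nu\beta(t),\qquad \beta(t)\nu^{2/3}\sim nk^{-2/3}F(t).
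\end{equation}
In the lemmas below, $J_i=\{(i-1)n+1,\dots,in\}$ for $1\le i\le m$. The first lemma describes how noise acts on the energy of a block.

\begin{lemma}\label{l2}
Let $n\to\infty$. Suppose that $\mu_j\to\lambda\in[0,1)$ and $\vartheta_j\to1$ uniformly in $j\le n$, where $\mu_j\in[0,1)$. Let $X\in\R^n$ be nonrandom with $|X|^2/n\to1$, and let $Y_j=\sqrt{\mu_j}X_j+\sqrt{1-\mu_j}\,\xi_j$. Then
$$
(2n)^{-1/2}\sum_j\vartheta_j\big(1-Y_j^2-\mu_j(1-X_j^2)\big)\Rightarrow N(0,1-\lambda^2).
$$
\end{lemma}

\begin{proof}
The left side has the form $\sum_j\{g_j(1-\xi_j^2)+h_j\xi_j\}$, where $\max|g_j|\to0$, $2\sum g_j^2\to(1-\lambda)^2$ and $\sum h_j^2\to2\lambda(1-\lambda)$. Its characteristic function is
$$
\prod_je^{itg_j}(1+2itg_j)^{-1/2}\exp\Big\{-\frac{t^2h_j^2}{2(1+2itg_j)}\Big\},
$$
and this tends to $e^{-(1-\lambda^2)t^2/2}$.
\end{proof}

\subsection{Lower bound for the minimax risk}

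The prior will be built from independent paths. They must begin and end at zero, so that their displacements do not accumulate. The next lemma achieves this at the price of an arbitrarily small change in the argument of $\kappa$.

\begin{lemma}\label{l3}
Let $0<\lambda<\mu<1$ and $\nu,\eta>0$. There are $m$ and a bounded path $Z$ of length $m$ such that $Z_0=Z_m=0$ and
$$
\nu\A(Z)+I(S[\lambda])\le m\nu^{2/3}(\kappa(\mu)+\eta).
$$
\end{lemma}

\begin{proof}
Let $m\to\infty$, and take paths with $\nu\A(Z)+I(S[\mu])\le m\nu^{2/3}\kappa(\mu)+1$. By Proposition \ref{p1}(iv), $E|S|^2<\infty$. Since $\A(Z)=O(m)$, there are $i_0\in[1,m^{3/4}]$ and $i_1\in[m-m^{3/4},m-1]$ with $EZ_{i_0}+EZ_{i_1}=O(m^{1/4})$. By Markov's inequality, the event
$$
\Ev=\{Z_{i_0}\le m^{1/3},\ Z_{i_1}\le m^{1/3},\ \max_iZ_i\le m^2\}
$$
has probability tending to one. Let $Z'$ have the law of $(Z_i\mathbf 1\{i_0\le i\le i_1\})_i$ given $\Ev$, and let $S'$ be its increments. This path is bounded, vanishes at both ends, and satisfies $\A(Z')\le\A(Z)/P(\Ev)$.

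Let $\Phi(u)$ be the relative entropy of $(S_i)_{i_0<i\le i_1}[u]$. Let $\Phi_1(u)$ and $\Phi_0(u)$ be the same entropy given $\Ev$ and given $\Ev^c$. The difference
$$
P(\Ev)\Phi_1(u)+P(\Ev^c)\Phi_0(u)-\Phi(u)
$$
is the mutual information between this vector and $\mathbf 1_\Ev$, so it lies in $[0,\log2]$. The function $\Phi_0$ is nondecreasing. By Proposition \ref{p1}(v) and (ii),
$$
P(\Ev)\big(\Phi_1(\mu)-\Phi_1(\lambda)\big)\le\Phi(\mu)-\Phi(\lambda)+\log2\le I(S[\mu])\log\frac\mu\lambda+\log2 .
$$

The vector $S'$ has $O(m^{3/4})$ coordinates outside $(i_0,i_1]$. Two of them are bounded by $m^{1/3}$, and the others vanish. The chain rule and convexity of relative entropy give, for $u=\lambda,\mu$,
$$
0\le D(S'[u])-\Phi_1(u)\le C\sum_{i\notin(i_0,i_1]}\big(1+E(S_i')^2\big)=O(m^{3/4}).
$$
Applying Proposition \ref{p1}(v) to $S'$, we get $I(S'[\lambda])\le I(S[\mu])/P(\Ev)+O(m^{3/4})$. Thus $Z'$ is the required path for large $m$.
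\end{proof}

Next we turn a path into a law for the coordinates. Let $\Pi(h)$ be the probability that a standard Brownian bridge stays in $[-h,h]$. Recall that $\Pi(h)\ge1-2e^{-2h^2}$.

\begin{lemma}\label{l4}
Let $0<\lambda<\mu<1$ and $h\ge1$. Let $Z$ be a bounded path of length $m$ with $Z_0=Z_m=0$, and let $Z(\cdot)$ be its linear interpolation. Let $n\to\infty$, and let the weights $\omega_1\ge\dots\ge\omega_{mn}$ tend to one uniformly. Then there are random vectors $X\in\R^{mn}$, defined jointly with $Z$, with the following properties. For large $n$ the sums $\Sigma_l=(2n)^{-1/2}\sum_{j>l}\omega_j(1-X_j^2)$ satisfy
\begin{equation}\label{track}
\Sigma_0=0,\qquad |\Sigma_l-Z(l/n)|\le h+1\quad(0\le l\le mn).
\end{equation}
Moreover,
\begin{equation}\label{fish}
\limsup_{n\to\infty}\frac12I(X[\sqrt\lambda])\le I(S[\mu])+m\,\frac{\log(1/\Pi(h))}{\log(\mu/\lambda)} .
\end{equation}
\end{lemma}

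\begin{proof}
\emph{Construction.} Let $\Theta\in\R^{mn}$ be independent of $Z$, with independent blocks $\Theta_{J_i}$ that are uniform on the sphere of radius $\sqrt n$. Let $\Ev$ be the event that
$$
\Big|\sum_{j\in J_i,\,j>l}(1-\Theta_j^2)\Big|\le h\sqrt{2n}\qquad\text{for all } i \text{ and } l .
$$
Writing $\Theta_{J_i}=\sqrt n\,g/|g|$ with $g$ standard Gaussian, we see from Donsker's theorem that $P(\Ev)\to\Pi(h)^m$. Condition $\Theta$ on $\Ev$. The total variation of $\omega$ tends to zero. By summation by parts, inserting the weights $\omega_j$ changes the sums above by $o(\sqrt n)$. This error term and the following ones are uniform in $(Z,\Theta)$.

Put $X_{J_i}=\chi_i\Theta_{J_i}$, where $\chi_i>0$ and
$$
\chi_i^2=\frac{\sum_{J_i}\omega_j-S_i\sqrt{2n}}{\sum_{J_i}\omega_j\Theta_j^2}=1-S_i\sqrt{2/n}+o(n^{-1/2}).
$$
Then $\Sigma_{in}=Z_i$ for $0\le i\le m$. The identity $1-X_j^2=\chi_i^2(1-\Theta_j^2)+1-\chi_i^2$ gives \eqref{track}. Define also $X^0_{J_i}=(1-S_i\sqrt{2/n})^{1/2}\Theta_{J_i}$. Then $|X-X^0|=o(1)$.

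\emph{Lower bound for the entropy.} For $y\in\R^{mn}$ let $U_i(y)=(n-|y_{J_i}|^2)/\sqrt{2n}$. We have $U(X)=S+o(1)$. Lemma \ref{l2}, applied conditionally on $X$, gives $U(X[\sqrt u])\Rightarrow S[u]$ for $0<u<1$. Also $U(\xi)$ converges to a standard Gaussian vector. Relative entropy decreases under mappings and is jointly lower semicontinuous. Hence
\begin{equation}\label{D1}
\liminf D(X[\sqrt\lambda])\ge D(S[\lambda]).
\end{equation}

\emph{Upper bound for the entropy.} Let $P_n$ be the law of $Y=X[\sqrt\mu]$. Let $P_n^0$ be the law of $X^0[\sqrt\mu]$ when $\Theta$ is \emph{not} conditioned, and let $f_n$ be its density relative to the standard Gaussian measure. Comparing the two joint laws of $(Z,\Theta,Y)$, we obtain
\begin{equation}\label{chain}
\begin{split}
D(Y)&=\operatorname{KL}(P_n\|P_n^0)+E\log f_n(Y)\\
&\le\log\frac1{P(\Ev)}+\frac{\mu\,E|X-X^0|^2}{2(1-\mu)}+E\log f_n(Y).
\end{split}
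\end{equation}

Let $\phi_n$ be the Lebesgue density of $(n-|g|^2)/\sqrt{2n}$ for a standard Gaussian $g\in\R^n$. Let $\phi_n(\cdot\,|\,y')$ be the density of the same statistic when $g=\sqrt\mu\,y'+\sqrt{1-\mu}\,\xi$. A standard Gaussian vector with prescribed norm is uniform on a sphere, so Bayes' formula gives
$$
f_n(y)=E\prod_{i=1}^m\frac{\phi_n(S_i\,|\,y_{J_i})}{\phi_n(S_i)} .
$$
For $n\ge4$ and all $y'$, the characteristic functions of these densities are bounded in modulus by the integrable function on the right of
$$
\big(1+2(1-\mu)^2t^2/n\big)^{-n/4}\le\big(1+(1-\mu)^2t^2/2\big)^{-1}.
$$
Thus the densities are uniformly bounded. By Fourier inversion and Lemma \ref{l2}, $\phi_n$ converges uniformly to the density of $N(0,1)$. Likewise, if $U(y)\to u$, then $\phi_n(\cdot\,|\,y_{J_i})$ converges uniformly to the density of $N(\mu u_i,1-\mu^2)$.

Since $S$ is bounded, it follows that $f_n\le C$ for large $n$, and that $f_n(y)\to f(u)$ whenever $U(y)\to u$. By the symmetry of the Mehler kernel, the limit $f$ is the relative density of $S[\mu]$. Therefore $\log f_n(Y)$ is bounded above and converges in law to $\log f(S[\mu])$. Fatou's lemma and \eqref{chain} give
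\begin{equation}\label{D2}
\limsup D(X[\sqrt\mu])\le D(S[\mu])+m\log(1/\Pi(h)).
\end{equation}

By Proposition \ref{p1}(v),
$$
\frac12I(X[\sqrt\lambda])\le\frac{D(X[\sqrt\mu])-D(X[\sqrt\lambda])}{\log(\mu/\lambda)},\qquad
\frac{D(S[\mu])-D(S[\lambda])}{\log(\mu/\lambda)}\le I(S[\mu]).
$$
Together with \eqref{D1} and \eqref{D2}, this proves \eqref{fish}.
\end{proof}

We now assemble the prior. Fix $0<\delta<1/2$ and $0<\theta<\delta/2$. Constants $C_\delta$ may depend on $\delta$, but not on $\theta$ or $\epsilon$. For each point $t$ of the finite grid $\{\delta,\delta+\theta,\dots\}\cap[\delta,1/\delta]$, choose $\lambda$ and $\mu$ with $\Lambda(t)<\lambda<\mu<\Lambda(t-\theta)$. Then choose $\nu<1$ so small that, with $h=\nu^{-1/6}$,
\begin{equation}\label{nu}
\nu(h+1)+\frac{\log(1/\Pi(h))}{\log(\mu/\lambda)}\le\theta\nu^{2/3}.
\end{equation}
Lemma \ref{l3}, applied to the pair $\mu<\Lambda(t-\theta)$, gives $m$ and a bounded path with zero endpoints such that
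\begin{equation}\label{good}
\nu\A(Z)+I(S[\mu])\le m\nu^{2/3}\big(\kappa(\Lambda(t-\theta))+\theta\big).
\end{equation}
None of these choices depends on $\epsilon$. Define $n$ by \eqref{n}.

Starting at $\lceil\delta k\rceil$, lay down consecutive \emph{inner} intervals as follows. Suppose that the first uncovered index $l$ satisfies $l\le k/\delta$ and $l/k\in[t,t+\theta)$. Then the next interval is $J=[l,l+mn)$, with the parameters attached to $t$. On $J$ put $x_j=\sqrt{v_j}X_j$, where $X$ is given by Lemma \ref{l4} for the decreasing weights $v_j/v_l=1+O(k^{-1/3})$. That lemma allows arbitrary sequences of weights, so its conclusions are uniform over these intervals.

Split the remaining indices along the dyadic partition into \emph{outer} intervals, and use Lemma \ref{l1} on each. Let $\pi$ be the product of all these laws. By \eqref{tails}, the outer intervals contribute at most
\begin{equation}\label{outer}
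Cd_kk^{1/3}(\delta^{1/6}+\delta^{2r+2/3})
\end{equation}
to $\G(\pi)$.

Consider an inner interval $J=[l,l+mn)$. For small $\epsilon$ we have $\lambda_j\le\lambda$ on $J$, so $I(Y_J)\le I(X[\sqrt\lambda])$. By \eqref{track}, $H^J_j=0$ for $j\le l$, and
$$
\G_J\le\max_J\Delta_j\cdot v_l\sqrt{2n}\cdot n\big(\A(Z)+m(h+1)\big)+\max_J\beta_j\cdot I(X[\sqrt\lambda]).
$$
Using \eqref{scal} and \eqref{n2}, and then \eqref{fish}, \eqref{nu} and \eqref{good}, we get for small $\epsilon$
\begin{equation}\label{inner}
\begin{split}
\G_J&\le(1+C_\delta\theta)\,d_k\beta(t)\Big\{\nu\A(Z)+m\nu(h+1)+\tfrac12I(X[\sqrt\lambda])\Big\}\\
&\le(1+C_\delta\theta)\,mn\,d_kk^{-2/3}F(t)\big(\kappa(\Lambda(t-\theta))+3\theta\big).
\end{split}
\end{equation}
The intervals attached to one grid point have total length at most $\theta k+O(k^{2/3})$.

The prior $\pi$ may leave $\B$ slightly. If $j$ lies in an outer interval, then $H_j\ge0$. If $j$ lies in an inner interval, then \eqref{track} and \eqref{nu} give
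$$
H_j\ge-v_l\sqrt{2n}\,(h+1)\ge-\zeta T_j,\qquad \zeta=C_\delta\theta k^{-2/3}.
$$
Thus $\pi$ is supported on $(1+\zeta)^{1/2}\B$. By scaling, the minimax risk on this set is $(1+\zeta)R_{\epsilon/\sqrt{1+\zeta}}$. This is at most $(1+\zeta)R_\epsilon$, since the minimax risk is nondecreasing in the noise level. Consequently,
$$
R_\epsilon^L-R_\epsilon\le\G(\pi)+\zeta R^L_\epsilon\le\G(\pi)+C_\delta\theta d_kk^{1/3}.
$$
Insert \eqref{outer} and \eqref{inner}. Let $\epsilon\to0$, then $\theta\to0$, and then $\delta\to0$. The Riemann sums converge because $F$ is continuous and $\kappa\circ\Lambda$ is monotone and locally bounded. Hence the upper limit of the ratio in \eqref{goal} is at most the integral.

\subsection{Upper bound for the minimax risk}

We show that no prior on $\B$ has an asymptotically smaller value of \eqref{gap}.

\begin{lemma}\label{l5}
Let $0<\lambda<1$, $\nu,\eta>0$ and $m\ge1$. There is $\theta_0>0$ with the following property. Suppose $n>1/\theta_0$, and $|\omega_j-1|\le\theta_0$, $|\mu_j-\lambda|\le\theta_0$ for $j\le mn$. Let a path $Z$ and a random vector $X\in\R^{mn}$ satisfy
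$$
S_i=(2n)^{-1/2}\sum_{j\in J_i}\omega_j(1-X_j^2),\qquad 1\le i\le m.
$$
Then, for $Y=X[(\sqrt{\mu_j})_j]$,
$$
\nu\A(Z)+\tfrac12I(Y)\ge\Gamma_m(\lambda,\nu)-\eta .
$$
\end{lemma}

\begin{proof}
Suppose the inequality fails along a sequence with $\theta_0\to0$. Then $\A(Z)$ is bounded. Along a subsequence, $Z$ converges in law to a path $Z^*$ with increments $S^*$, and $\A(Z^*)\le\liminf\A(Z)$. Since $S$ is tight, $|X_{J_i}|^2/n\to1$ in probability. Put
$$
\vartheta_j=\lambda\omega_j/\mu_j,\qquad U_i=(2n)^{-1/2}\sum_{j\in J_i}\vartheta_j(1-Y_j^2).
$$
By Lemma \ref{l2}, the conditional characteristic function of $U-\lambda S$ given $X$ converges in probability to that of a Gaussian vector with independent $N(0,1-\lambda^2)$ coordinates. Hence $U\Rightarrow S^*[\lambda]$.

Let $g$ be a smooth compactly supported vector field on $\R^m$. Define a field on $\R^{mn}$, also compactly supported, by
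$$
G_j(Y)=-\sqrt{2/n}\,\vartheta_jY_j\,g_i(U),\qquad j\in J_i .
$$
With $Q_i=n^{-1}\sum_{J_i}\vartheta_j^2Y_j^2$, Proposition \ref{p1}(i) applied to $G$ gives
$$
\tfrac12I(Y)\ge E\sum_{i=1}^m\big\{2U_ig_i(U)-2Q_i\partial_ig_i(U)-Q_ig_i^2(U)\big\}.
$$
When $U$ lies in the support of $g$, we have $Q_i\to1$ uniformly. Pass to the limit and take the supremum over $g$. This gives $\liminf\frac12I(Y)\ge I(S^*[\lambda])$. Thus $\nu\A(Z^*)+I(S^*[\lambda])\le\Gamma_m(\lambda,\nu)-\eta$, which contradicts \eqref{kappa}.
\end{proof}

For quadratic loss and a compact set of means in a finite dimensional Gaussian model, the minimax risk is the supremum of the Bayes risks \cite[Chapter 4]{jo}. The same holds for $\B$, because estimating the coordinates $j\ge l$ by zero costs at most $T_l$. So there are priors $\pi_\epsilon$ on $\B$ with $\G(\pi_\epsilon)\le R_\epsilon^L-R_\epsilon+d_k$.

Let $M_\epsilon$ be the measure on $(0,\infty)$ that gives the point $j/k$ the nonnegative mass
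$$
(d_kk^{1/3})^{-1}(\Delta_jEH_j+\beta_je_j),
$$
computed under $\pi_\epsilon$. Take a sequence $\epsilon\to0$ that realizes the lower limit of the ratio in \eqref{goal}. The total masses are bounded by the preceding subsection. Along a subsequence, $M_\epsilon$ converges vaguely to a measure $M$ whose total mass is at most this lower limit.

Fix $t>0$, $m$, $\nu$ and $\eta$. Define $n$ by \eqref{n}, and put $\lambda=\Lambda(t)$ and $v=d_kt^{-2r-1}$. Let $\mathcal W$ be the set of integers in $[tk,(t+\theta)k]$. For each $l$ with $l,l+mn\in\mathcal W$, put
$$
Z_i=\frac{H_{l+in}}{v\sqrt{2n}},\qquad0\le i\le m .
$$
For small $\epsilon$ this is a path, because $V_j=T_j$ on $\mathcal W$ and $x\in\B$. If $\theta$ is small and then $\epsilon$ is small, \eqref{scal} shows that Lemma \ref{l5} applies on $[l,l+mn)$ with $\omega_j=v_j/v$ and $\mu_j=\lambda_j$. By \eqref{loc},
$$
\nu\A(Z)+\frac12\sum_{j=l}^{l+mn-1}e_j\ge\Gamma_m(\lambda,\nu)-\eta .
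$$

Sum this inequality over the $\theta k(1+o(1))$ values of $l$. Each $H_j$ occurs with total weight at most $m$, and each $e_j$ occurs at most $mn$ times. Hence
$$
\frac{\nu m}{v\sqrt{2n}}\sum_{j\in\mathcal W}EH_j+\frac{mn}2\sum_{j\in\mathcal W}e_j\ge\theta k\,(\Gamma_m(\lambda,\nu)-\eta)(1+o(1)).
$$
Multiply by $d_k\beta(t)/(mn)$. By \eqref{scal} and \eqref{n2}, the coefficients of $EH_j$ and $e_j$ become $\Delta_j$ and $\beta_j$, up to factors $1+O(\theta)+o(1)$. The right side becomes
$$
\theta\,d_kk^{1/3}F(t)\,\frac{\Gamma_m(\lambda,\nu)-\eta}{m\nu^{2/3}}\,(1+o(1)).
$$
Vague convergence gives $M[t,t+\theta]\ge\limsup M_\epsilon[t,t+\theta]$. Let $\theta\to0$, then $\eta\to0$, and take the supremum over $m$ and $\nu$. For every $t>0$ we obtain
$$
\liminf_{\theta\to0}\theta^{-1}M[t,t+\theta]\ge F(t)\,\kappa(\Lambda(t)).
$$
By Lebesgue's differentiation theorem, the absolutely continuous part of $M$ has density at least $F(t)\kappa(\Lambda(t))$ almost everywhere. So the lower limit of the ratio in \eqref{goal} is at least the integral. This proves \eqref{goal} and Theorem \ref{t3}.

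\end{document}
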